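# Faster Fourier Learning from Few Random Samples, with and without Configuration Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Guo, Blais and Czarnecki showed that a bounded performance function of $n$ features, within mean square distance $d$ of a function with $t$ Fourier terms, can be learned to error $4d/3$ from $O(t^2n/d^2)$ uniformly random configurations. Their algorithm examines all $2^n$ Fourier coefficients, and their error analysis assumes that every configuration is valid. We keep their sampling model and improve on both points. When all configurations are valid, we reach the same error from the same order of samples in time $2^{n/2}$. Our main result allows an arbitrary unknown distribution on an arbitrary set of valid configurations. It requires the squared coefficients of the sparse function to sum to at most one, which costs no generality in the original setting. For every fixed $c>0$, we show that $n\cdot\mathrm{poly}(t/d)$ samples suffice, with learning and each prediction taking time $2^{cn}$. Running times are given up to factors polynomial in the sample size. As a consequence, parities can be learned agnostically and improperly, to constant accuracy and under every distribution, from $n^{1+o(1)}$ samples in time $2^{o(n)}$.**

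## I. Introduction

A configurable software system with $n$ optional features has up to $2^n$ configurations, and only a few of them can be measured. Predicting the performance of the others amounts to learning a function of $n$ bits from a small sample. After normalization, this *performance function* $f$ takes values in $[-1,1]$.

Zhang et al. [27] approach the problem through the Fourier transform. Their Theorem III.2 estimates all Fourier coefficients to within $\epsilon$, with probability $1-\delta$, from $O((n+\log(1/\delta))/\epsilon^2)$ uniform samples. They deduce that if $f$ is within distance $d$ of a $t$-sparse function, then

$$O\big((t/d)^2\,(n+\log(1/\delta))\big) \tag{1}$$

samples give a predictor with error at most $4d/3$.

Two limitations remain. The first is the running time, which is at least $2^n$. The second concerns systems in which only a subset $D$ of the configurations is valid. The rescaling proposed for this case in [27] estimates the coefficients of $f$ extended by zero. The resulting error bound is an average over the whole cube, and the error on $D$ can be $2^n/|D|$ times larger.

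Work on noisy parities addresses these limitations in part. Lyubashevsky [20] and Kopparty and Saraf [16] obtain subexponential time from polynomially many samples, for uniform inputs. Kalai, Mansour and Verbin [14] obtain subexponential time under every distribution, but their sample bound is $2^{O(n/\log n)}$. We know of no earlier algorithm that combines subexponential time, polynomially many samples and arbitrary distributions.

Our results are expressed through a parameter $b\ge1$ and the function

$$\psi(b)=j+b/2^{j},\qquad j=\lfloor\log_2 b\rfloor .$$

Thus $\psi(b)=b$ for $1\le b\le2$, and $\psi(b)>\log_2b$ always. Suppressing $\delta$, constants depending on $b$, and time factors polynomial in the sample size, we prove the following.

- **Any set of valid configurations (Theorem III.4).** Under every distribution, $n/\epsilon^{4b-2}$ samples give a bounded predictor whose correlation with each of the $2^n$ characters is within $\epsilon$ of that of $f$. Learning and each prediction take time $2^{n/\psi(b)}$. The $4d/3$ guarantee follows from $n(t/d^2)^{2b-1}$ samples, provided the squared coefficients of the sparse function sum to at most one.
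- **Agnostic parity learning (Corollary III.5).** For constant accuracy and every distribution, $n^{1+o(1)}$ samples and time $2^{(1+o(1))n/\log_2\log n}$ suffice. The output is a randomized classifier and need not be a parity.
- **The uniform distribution on the full cube (Theorem IV.1).** Here $n(t/d)^b$ samples and time $2^{n/\psi(b)}$ give an explicit sparse predictor with error $4d/3$. At $b=2$, this is the sample size (1) with time $2^{n/2}$. For $1<b<2$, both the sample exponent and the time exponent are smaller than in [27].

Section II fixes the model. Section III treats arbitrary distributions and Section IV the full cube. Section V compares the bounds and states their limits, and Section VI covers related and future work.

## II. Problem Formalization

### A. Fourier Transform

For $z\in\{0,1\}^n$, let $\chi_z(x)=(-1)^{\sum_i z_ix_i}$. Every $g:\{0,1\}^n\to\mathbb R$ has a unique expansion $g=\sum_z\hat g(z)\chi_z$. It is *$t$-sparse* if at most $t$ coefficients are nonzero, and we write $\|\hat g\|_1=\sum_z|\hat g(z)|$. We use three standard facts.

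1) $\chi_z(x\oplus x')=\chi_z(x)\chi_z(x')$, where $\oplus$ is bitwise `xor`.
2) $\sum_z\hat g(z)^2=2^{-n}\sum_xg(x)^2$ (Parseval's identity).
3) The fast Fourier transform on $\{0,1\}^k$ takes $O(k2^k)$ operations.

### B. The Learning Problem

A *sample* is a pair $(x,y)$. The configuration $x$ is drawn from a distribution $\mu$ on $\{0,1\}^n$, and the measurement $y\in[-1,1]$ has conditional mean $f(x)$. Samples are independent and identically distributed, and the learner has no other access to $f$ or $\mu$. The setting of [27] has $y=f(x)$ and $\mu$ uniform on the valid configurations. Define

$$\langle f,g\rangle=E_{x\sim\mu}[f(x)g(x)],\qquad dist(f,g)=\langle f-g,f-g\rangle .$$

Throughout, $n\ge1$ and $\epsilon,\delta,d\in(0,1)$. Running times count arithmetic operations, comparisons and random draws.

## III. The Learning Algorithm

### A. Overview

The algorithm never identifies a large Fourier coefficient. It has three layers.

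1) A *test* distinguishes random signs from signs correlated with some character. It works on every sequence of configurations.
2) A *forecaster* predicts measurements one at a time, so that the test cannot distinguish the residuals from random signs. The residuals are then almost uncorrelated with every character.
3) An *average* of forecasters carries this property from the sample to $\mu$.

The last two layers cost only a factor of two in samples and a constant factor in accuracy. We use the martingale form of Hoeffding's inequality.

**Theorem III.1** (Hoeffding–Azuma, see [13])**.** *Let $\xi_1,\dots,\xi_m\in[-B,B]$ be adapted to a filtration $(\mathcal F_j)$. For every $\eta>0$,*

$$Pr\Big[\Big|\frac1m\sum_j\big(\xi_j-E[\xi_j\mid\mathcal F_{j-1}]\big)\Big|\ge\eta\Big]\le2\exp\Big(-\frac{m\eta^2}{2B^2}\Big).$$

### B. Parameters

Fix $b\ge1$ and a threshold $\theta\in(0,1)$. Put

$$J=\lfloor\log_2b\rfloor+1,\qquad X=n/\psi(b),\qquad \alpha=\theta/16,$$

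so that $b<2^J\le2b$. Divide the features into blocks $1,\dots,J$ and a *final block*. The first $J$ blocks, which may be empty, have sizes

$$k_1=\lfloor(b/2^{J-1}-1)X\rfloor,\qquad k_2=\dots=k_J=\lfloor X\rfloor .$$

Each $k_i$ is at most $X$, and the final block has between $X$ and $X+J$ features.

Let $\Gamma_0=1$ and $\Gamma_i=2^{k_i}\Gamma_{i-1}^2$. By induction, for $1\le i\le J$,

$$(2^{i-J}b-1)X-(2^i-1)\ \le\ \log_2\Gamma_i\ \le\ (2^{i-J}b-1)X. \tag{2}$$

Let $w$ be the least positive integer for which $W=2^Jw$ satisfies $\alpha^{-2W}\ge2^X$. Minimality gives

$$2^X\le\alpha^{-2W}\le2^X\alpha^{-4b},\qquad W\le n+2b. \tag{3}$$

### C. Testing for Correlation

Fix arbitrary configurations $x_1,\dots,x_m$, where

$$m\ge36\,b\,n\,\alpha^{-(4b-2)}. \tag{4}$$

The input to the test is a vector $\sigma\in\{-1,1\}^m$. Write $c(z)=\frac1m\sum_l\sigma_l\chi_z(x_l)$.

**Step 1: Items.** An *item* is a random pair $(v,s)$ with $v\in\{0,1\}^n$ and $s\in\{-1,0,1\}$. To draw an item of level $0$, choose $w$ independent uniform indices from $\{1,\dots,m\}$. Let $v$ be the `xor` of their configurations and $s$ the product of their signs.

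For $1\le i\le J$, a *padded item* is, with probability $1/2$, an item of level $i-1$. Otherwise it is a *blank* $(v,0)$, with $v$ uniform on block $i$ and zero elsewhere. Its *key* is the restriction of $v$ to block $i$. Because of the blanks, every key has probability at least $2^{-k_i-1}$, whatever the configurations are.

To draw an item of level $i$, draw a padded item $(v,s)$. Then draw a fresh padded item $(v',s')$ conditioned on having the same key, and return $(v\oplus v',ss')$. The vector of a level-$i$ item vanishes on blocks $1,\dots,i$.

Let $Q_i(z)=E[s\chi_z(v)]$ for a level-$i$ item. Then $Q_J(z)$ depends only on the final block of $z$.

**Step 2: Correlated signs.** We have $Q_0(z)=c(z)^w$. Given their common key, the two padded items are independent and identically distributed. By Jensen's inequality,

$$Q_i(z)=E_{\rm key}\Big[\big(E[s\chi_z(v)\mid{\rm key}]\big)^2\Big]\ge\frac{Q_{i-1}(z)^2}{4},$$

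where the inner expectation is over a padded item. Hence $Q_J(z)\ge0$ always, and

$$|c(z)|\ge\theta\quad\Longrightarrow\quad Q_J(z)\ge4(\theta^w/4)^{2^J}\ge4\alpha^W. \tag{5}$$

**Step 3: Random signs.** A level-$i$ item with $s\ne0$ involves no blank, so it is built from an ordered tuple $I$ of $2^iw$ indices. Let $P_i(I)$ be the probability that the item involves no blank and has tuple $I$. This probability does not depend on $\sigma$. The lower bound on key probabilities gives

$$P_i(I,I')\le\frac{P_{i-1}(I)}2\cdot\frac{P_{i-1}(I')/2}{2^{-k_i-1}}\le2^{k_i}P_{i-1}(I)P_{i-1}(I').$$

Since $P_0(I)=m^{-w}$, we get $P_J(I)\le\Gamma_Jm^{-W}$. By (2) and (3), $\Gamma_J\le\alpha^{-2(b-1)W}$. Counting indices with multiplicity, we also have

$$Q_J(z)=\sum_IP_J(I)\prod_{l\in I}\sigma_l\chi_z(x_l).$$

Now let $\sigma$ be uniform and put $q=\lceil(n+5)/W\rceil$. The number $qW$ is even, and by (3) it lies between $n+5$ and $9bn$.

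Expand $Q_J(z)^q$. A sequence of $qW$ indices contributes to the expectation only if every index occurs an even number of times. Each such sequence is obtained by pairing the positions and assigning an index to each pair, so there are at most $(qWm)^{qW/2}$ of them. Therefore

$$E_\sigma[Q_J(z)^q]\le\Gamma_J^q\,(qW/m)^{qW/2}.$$

Since $Q_J(z)\ge0$, Markov's inequality and (4) give

$$Pr_\sigma[Q_J(z)\ge\alpha^W]\le\Big(\frac{qW\alpha^{-(4b-2)}}{m}\Big)^{qW/2}\le2^{-n-5}. \tag{6}$$

With probability at least $31/32$, then, $Q_J(z)<\alpha^W$ for every $z$.

**Step 4: Generating items.** We generate $L=\lceil100(n+J)\alpha^{-2W}\rceil$ items of level $J$, starting from $5^JL$ independent items of level $0$.

To obtain $N$ items of level $i$ from $5N$ items of level $i-1$, first replace each item by a blank, independently with probability $1/2$. Call the first $N$ results *requests* and the other $4N$ the *pool*. For each key, match the requests having that key, in order, with the pool items having that key. If the pool were infinite, the matched pairs would give exactly $N$ independent level-$i$ items. The finite procedure agrees with this ideal one unless the pool runs out, in which case the test rejects.

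A key has probability $\pi\ge2^{-X-1}$, and $N\ge L$. So $N\pi\ge50(n+J)$ by (3). By the Chernoff bounds, this key occurs at most $2N\pi$ times among the requests and at least $2N\pi$ times in the pool, except with probability $2e^{-N\pi/3}$. Over all keys and levels, the probability of running out is at most $2J2^ne^{-16(n+J)}<1/100$.

**Step 5: Deciding.** Let $\tilde Q(z)$ be the average of $s\chi_z(v)$ over the $L$ items. One fast Fourier transform on the final block computes all its values. The test accepts if some $\tilde Q(z)\ge2\alpha^W$.

For the ideal items, Theorem III.1 gives $|\tilde Q(z)-Q_J(z)|<\alpha^W$ for all $z$, except with probability $2^{n+1}e^{-50(n+J)}<1/100$. By (5), correlated signs are accepted with probability at least $0.98$. By (6), random signs are accepted with probability at most $1/32+0.02$.

Since $m\ge n\alpha^{-2b}$, (3) shows that $5^JL$ and $2^{X+J}$ are both at most $2^X\mathrm{poly}(m)$, for a polynomial independent of $b$. We have proved the following.

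**Theorem III.2.** *Assume (4). There is a randomized test, running in time $2^{n/\psi(b)}\mathrm{poly}(m)$, with two properties for every sequence $x_1,\dots,x_m$.*

1) *Each $\sigma$ with $\max_z|c(z)|\ge\theta$ is accepted with probability at least $9/10$.*
2) *A uniformly random $\sigma$ is accepted with probability at most $1/10$.*

### D. Forecasting Against the Test

Suppose that $x_1,\dots,x_m$ are known, and arbitrary values $y_1,\dots,y_m\in[-1,1]$ are revealed in order. Before seeing $y_i$, the forecaster announces $p_i\in[-1,1]$.

The forecaster uses a continuous function $u:[-1,1]\to[-1,1]$. We take $u(p)=p$ for the main theorem and $u(p)=\max\{-1,\min\{1,p/\epsilon\}\}$ for its corollary. A *check* is one of the $2^n+1$ functions

$$\phi(x,p)=\chi_z(x)\qquad\text{or}\qquad\phi(x,p)=u(p).$$

For $r\in[-1,1]^m$, let $\Phi(r)$ be the probability that the test accepts independent signs with means $r_1,\dots,r_m$. The function $\Phi$ is nonnegative and affine in each coordinate, and $\Phi(0)\le1/10$.

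For such signs, $c(z)$ has variance at most $1/m$. By Chebyshev's inequality, it is within $3/\sqrt m$ of its mean with probability at least $8/9$. Theorem III.2 therefore gives

$$\max_z\Big|\frac1m\sum_ir_i\chi_z(x_i)\Big|\ge\theta+\frac3{\sqrt m}\quad\Longrightarrow\quad\Phi(r)\ge\frac45. \tag{7}$$

Define

$$r_i=\frac{y_i-p_i}2,\qquad r^{(i)}=(r_1,\dots,r_i,0,\dots,0),\qquad A_i=\sum_{l\le i}r_l\,u(p_l).$$

Then $\Phi(r^{(i)})-\Phi(r^{(i-1)})=\beta_ir_i$, where

$$\beta_i=\Phi(r_1,\dots,r_{i-1},1,0,\dots,0)-\Phi(r^{(i-1)}).$$

The number $\beta_i$ depends on neither $p_i$ nor $y_i$. From $O(m^2\log m)$ runs of the test, the forecaster obtains an estimate $\tilde\beta_i$ within $1/(10m)$ of $\beta_i$, except with probability $m^{-2}$. It then forms

$$S_i(p)=\tilde\beta_i+\frac{A_{i-1}u(p)}{5m}.$$

If $S_i(1)\ge0$, it announces $p_i=1$. Otherwise, if $S_i(-1)\le0$, it announces $p_i=-1$. In the remaining case, it announces a zero of the continuous piecewise linear function $S_i$. In each case $r_iS_i(p_i)\le0$, whatever $y_i$ is.

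Consider the potential $\Psi_i=\Phi(r^{(i)})+A_i^2/(10m)$. If all estimates are accurate, then

$$\Psi_i-\Psi_{i-1}=r_iS_i(p_i)+r_i(\beta_i-\tilde\beta_i)+\frac{r_i^2u(p_i)^2}{10m}\le\frac1{5m}.$$

Thus $\Psi_m\le3/10$, which gives $\Phi(r)\le3/10$ and $|A_m|\le\sqrt{3m}$. Together with (7), these bounds show that every check satisfies

$$\Big|\frac1m\sum_i(y_i-p_i)\phi(x_i,p_i)\Big|\le2\theta+\frac6{\sqrt m}.$$

Some estimate is inaccurate with probability at most $1/m$, and the left side never exceeds $2$. Taking expectations gives the next theorem.

**Theorem III.3.** *Assume (4). The forecaster runs in time $2^{n/\psi(b)}\mathrm{poly}(m)$. For every sequence $(x_1,y_1),\dots,(x_m,y_m)$ and every check $\phi$,*

$$\Big|E\Big[\frac1m\sum_i(y_i-p_i)\phi(x_i,p_i)\Big]\Big|\le2\theta+\frac8{\sqrt m},$$

*where the expectation is over the forecaster's random choices.*

### E. Error Analysis

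Set $\theta=\epsilon/5$, so that $\alpha=\epsilon/80$, and let

$$m=\big\lceil36\,b\,(80/\epsilon)^{4b-2}(n+\log(1/\delta))\big\rceil. \tag{8}$$

Then (4) holds and $8/\sqrt m\le\theta$. Draw samples $Z_j=(x_j,y_j)$ for $1\le j\le2m$.

**Step 1: The predictor.** For each $j$ with $m<j\le2m$, independently fix

- an ordered list of $m-1$ samples, drawn uniformly without replacement from $Z_1,\dots,Z_{j-1}$;
- a uniform position $i_j\in\{1,\dots,m\}$;
- the random draws for one run of the forecaster.

To compute $h_j(x)$, insert $x$ into the list at position $i_j$, run the forecaster, and return its announcement at that position. This requires no measurement of $x$. Let $h=\frac1m\sum_jh_j$. For a check $\phi$, put

$$\xi_j=(y_j-h_j(x_j))\,\phi(x_j,h_j(x_j))\in[-2,2].$$

**Step 2: Reading the samples backward.** Given all samples, the variables $\xi_{m+1},\dots,\xi_{2m}$ are independent. For $l>j$, the conditional law of $\xi_l$ is unchanged by permuting $Z_1,\dots,Z_j$.

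Condition on $\xi_{j+1},\dots,\xi_{2m}$ and on the multiset $\{Z_1,\dots,Z_j\}$. By the symmetry just noted, these $j$ samples remain in uniformly random order, and the choices made for $h_j$ remain independent of them.

Now insert $Z_j$ at position $i_j$ of its list. Whatever $i_j$ is, the result is a uniform ordered draw of $m$ samples from the multiset, without replacement. So $i_j$ is independent of the completed sequence, and $\xi_j$ is a uniformly chosen summand of the sum in Theorem III.3. Consequently

$$\big|E[\xi_j\mid\xi_{j+1},\dots,\xi_{2m}]\big|\le3\theta .$$

Theorem III.1, applied in decreasing order of $j$, gives $|\frac1m\sum_j\xi_j|\le4\theta$, except with probability $2e^{-m\theta^2/8}$.

**Step 3: Reading the samples forward.** The function $h_j$ is determined by $Z_1,\dots,Z_{j-1}$ and the algorithm's random choices. Conditioned on these, $\xi_j$ has mean $\langle f-h_j,\phi(\cdot,h_j(\cdot))\rangle$. By Theorem III.1, the average of these means is within $\theta$ of $\frac1m\sum_j\xi_j$, except with probability $2e^{-m\theta^2/8}$.

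By (8), $4(2^n+1)e^{-m\theta^2/8}\le\delta$. A union bound over the checks shows that, with probability at least $1-\delta$,

$$\max_z|\langle f-h,\chi_z\rangle|\le\epsilon,\qquad\Big|\frac1m\sum_j\langle f-h_j,u(h_j)\rangle\Big|\le\epsilon. \tag{9}$$

**Step 4: From correlations to distance.** Take $u(p)=p$. For every $g$,

$$dist(f,h_j)-dist(f,g)=2\langle f-h_j,\,g-h_j\rangle-dist(h_j,g).$$

Average over $j$, discard the last term, and use the convexity of $dist(f,\cdot)$. By (9),

$$dist(f,h)-dist(f,g)\le2\langle f-h,g\rangle+2\epsilon\le2\epsilon\|\hat g\|_1+2\epsilon .$$

If $g$ is $t$-sparse and $\sum_z\hat g(z)^2\le1$, then $\|\hat g\|_1\le\sqrt t$. The choice $\epsilon=d/(12\sqrt t)$ then makes the right side at most $d/3$. This completes the proof of our main theorem.

**Theorem III.4.** *Let $b\ge1$ and let $m$ be given by (8). For every $\mu$ and $f$ as in Section II-B, Algorithm 1 draws $2m$ samples and outputs $h:\{0,1\}^n\to[-1,1]$. With probability at least $1-\delta$, both of the following hold.*

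1) *$|\langle f,\chi_z\rangle-\langle h,\chi_z\rangle|\le\epsilon$ for all $z\in\{0,1\}^n$.*
2) *$dist(f,h)\le dist(f,g)+2\epsilon(\|\hat g\|_1+1)$ for all $g:\{0,1\}^n\to\mathbb R$.*

*Constructing $h$, and each evaluation of $h$, take time $2^{n/\psi(b)}\mathrm{poly}(m)$, where the polynomial is independent of $b$.*

*In particular, fix $b$ and suppose that $dist(f,g)\le d$ for some $t$-sparse $g$ with $\sum_z\hat g(z)^2\le1$. Then $O\big((t/d^2)^{2b-1}(n+\log(1/\delta))\big)$ samples give $dist(f,h)\le4d/3$ with probability at least $1-\delta$.*

Under the uniform distribution on the cube, a best $t$-sparse approximation keeps the $t$ largest coefficients of $f$. The condition $\sum_z\hat g(z)^2\le1$ then holds by Parseval's identity.

**Algorithm 1** Learning under an arbitrary distribution

1. **Input:** $n$, accuracy $\epsilon$, failure probability $\delta$, parameter $b$.
2. Compute $m$ from (8) and draw $2m$ samples.
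3. For $j=m+1,\dots,2m$, store a list, a position $i_j$ and random draws, as in Step 1.
4. **To evaluate $h(x)$:** for each $j$, insert $x$ at position $i_j$ and run the forecaster up to that position. Return the average of the $m$ announcements for $x$.

### F. Agnostic Learning of Parities

Suppose now that $y\in\{-1,1\}$, and use the second choice of $u$. It satisfies $p\,u(p)\ge|p|-\epsilon$. Put $H=\frac1m\sum_ju(h_j)$. On the event (9), for every $z$,

$$\langle f,H\rangle\ge\frac1m\sum_jE_\mu|h_j|-2\epsilon\ge\langle h,\chi_z\rangle-2\epsilon\ge\langle f,\chi_z\rangle-3\epsilon .$$

The classifier that answers with a random sign of mean $H(x)$ errs with probability $(1-\langle f,H\rangle)/2$. Its error therefore exceeds that of the best parity by at most $3\epsilon/2$. Taking $b$ to be a large constant, or $b=\log n/\log\log n$, gives the following.

**Corollary III.5.** *Fix $\gamma,\delta\in(0,1)$. Under every distribution on $\{0,1\}^n\times\{-1,1\}$, one can learn, with probability at least $1-\delta$, a randomized classifier whose error is at most $\gamma$ above that of the best parity. Either of the following suffices, where the time bound covers learning and each prediction:*

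1) *$O(n)$ samples and time $O(2^{cn})$, for any fixed $c>0$;*
2) *$n^{1+o(1)}$ samples and time $2^{(1+o(1))n/\log_2\log n}$.*

## IV. Fully Defined Functions

When $\mu$ is uniform on $\{0,1\}^n$, the exponent $4b-2$ can be lowered to $2b$, and the large coefficients can be listed. In this section $b$ is fixed, and constants and degrees of polynomials may depend on it. We use the parameters of Section III-B with $\theta=\epsilon/2$, and put $\tau=\alpha^b/2$.

**Step 1: Empirical coefficients.** Draw $m=\lceil2\tau^{-2}\log(2^{n+2}/\delta)\rceil$ samples, and define $\tilde f(z)=\frac1m\sum_ly_l\chi_z(x_l)$. As in [27], Theorem III.1 gives $|\tilde f(z)-\hat f(z)|\le\tau$ for all $z$, except with probability $\delta/2$. Fix a sample with this property.

Call $z$ *heavy* if $|\tilde f(z)|\ge\theta$. The output will be

$$h=\sum_{z\text{ heavy}}\tilde f(z)\chi_z .$$

A heavy $z$ has $|\hat f(z)|\ge\theta/2\ge\tau$, and every other $z$ has $|\hat f(z)|\le\epsilon$. So $h$ has at most $16/\epsilon^2$ terms, and

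$$|\hat f(z)-\hat h(z)|\le\min\{\epsilon,|\hat f(z)|\}\quad\text{for all }z. \tag{10}$$

It remains to find the heavy indices. They lie in $T=\{z:|\tilde f(z)|>2\tau\}$, and $|T|\le\tau^{-2}$ by Parseval's identity. If $2^X<4\tau^{-2}$, then $2^n\le\mathrm{poly}(1/\epsilon)$ and a full Fourier transform is fast enough. Assume otherwise.

**Step 2: Isolation.** Apply a uniformly random invertible $\mathbb F_2$-linear map to the sampled configurations. This permutes the indices $z$ by the inverse transpose map, which we undo at the end.

Two distinct indices now agree on the final block with probability at most $2^{-X}$. So with probability at least $3/4$, a given heavy $z$ is *isolated*: no other member of $T$ has the same final block.

**Step 3: Merging lists.** For a target $a\in\{0,1\}^n$, we define a random list $\Lambda_i(a)$ of pairs $(v,s)$ with $s\in\mathbb R$. All its vectors agree with $a$ on blocks $1,\dots,i$, and it depends on $a$ only through those blocks.

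The list $\Lambda_0(a)$ has $M=\lceil\alpha^{-2bw}\rceil$ independent entries. For each entry, choose $w$ of the samples uniformly with replacement. Let $v$ be the `xor` of their configurations, and let $s$ be the product of their measurements divided by $M$.

For $i\ge1$, draw a uniform $a'$ and generate $\Lambda=\Lambda_{i-1}(a')$ and $\Lambda'=\Lambda_{i-1}(a\oplus a')$ with fresh randomness. The list $\Lambda_i(a)$ consists of all

$$(v\oplus v',\,2^{k_i}ss'),\qquad(v,s)\in\Lambda,\quad(v',s')\in\Lambda',$$

for which $v\oplus v'$ agrees with $a$ on block $i$. Sorting finds these entries in time nearly linear in the total length of the three lists.

From now on, $a$ is uniform. Then $\Lambda$, $\Lambda'$ and block $i$ of $a$ are independent. Each pair survives with probability $2^{-k_i}$, so the expected length at level $i$ is $M^{2^i}/\Gamma_i$. By (3), $M\le2^{bX/2^J}\mathrm{poly}(1/\epsilon)$. By (2) and $b<2^J$, every list therefore has expected length at most $2^X\mathrm{poly}(1/\epsilon)$.

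**Step 4: Two moments.** Write $F_\Lambda(z)=\sum_{(v,s)\in\Lambda}s\chi_z(v)$, and let $F_i$ denote this function for $\Lambda_i(a)$. Expanding the matching condition in characters gives

$$F_i(z)=\sum_\lambda\chi_\lambda(a)\,F_\Lambda(z\oplus\lambda)\,F_{\Lambda'}(z\oplus\lambda),$$

where $\lambda$ ranges over the vectors supported on block $i$. Put $V_i(z)=E[F_i(z)^2]$. Independence and orthogonality of characters give

$$E[F_i(z)]=\tilde f(z)^{2^iw},\qquad V_0(z)\le\tilde f(z)^{2w}+\frac1M,\qquad V_i(z)=\sum_\lambda V_{i-1}(z\oplus\lambda)^2. \tag{11}$$

Let $z$ be heavy and isolated. Set $\nu_0=2\alpha^{2bw}$ and $\nu_i=2^{k_i}\nu_{i-1}^2=\nu_0^{2^i}\Gamma_i$.

We claim that $V_i(z')\le\nu_i$ whenever $z'$ has the same final block as $z$ and differs from $z$ somewhere in blocks $i+1,\dots,J$. For $i=0$, this holds because $z'\notin T$. The induction step is the last identity in (11). The same identity, applied to $z$, now gives

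$$V_i(z)\le V_{i-1}(z)^2+\nu_i .$$

Let $\eta=128^{-b}$. We have $\nu_0\le\eta\theta^{2w}$. For $i\ge1$, (2) and (3) give $\Gamma_i\le\alpha^{-2W(2^{i-J}b-1)}$, and hence

$$\nu_i\le2^{2^i}\alpha^{2W}\le128^{-2^J}\theta^{2W}\le\eta\,\theta^{2^{i+1}w}.$$

Thus $\nu_i\le\eta\,(E[F_i(z)])^2$ at every level. The ratios $R_i=V_i(z)/(E[F_i(z)])^2\ge1$ therefore satisfy $R_0\le1+\eta$ and $R_i\le(1+\eta)R_{i-1}^2$. It follows that

$$R_J\le(1+\eta)^{2^{J+1}}\le\exp(4b\cdot128^{-b})<17/16 .$$

Since $W$ is even, $E[F_J(z)]>0$. By Chebyshev's inequality, $F_J(z)>0$ with probability at least $15/16$.

**Step 5: Recovering the index.** Write $z=(z^\circ,z^*)$, where $z^*$ is the final block, and split $v$ and $a$ in the same way. One fast Fourier transform computes

$$G_a(\zeta)=\sum_{(v,s)\in\Lambda_J(a)}s\,\chi_\zeta(v^*)$$

for all $\zeta$. Every vector in the list has $v^\circ=a^\circ$, so $G_a(z^*)=\chi_{z^\circ}(a^\circ)F_J(z)$.

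For a coordinate $l$ outside the final block, let $a_{(l)}$ be $a$ with that bit flipped. Both targets are uniform. By Step 4, the sign of $G_a(z^*)G_{a_{(l)}}(z^*)$ equals $(-1)^{z_l}$ with probability at least $7/8$. Majorities of $O(\log 2n)$ independent trials per coordinate recover all of $z^\circ$ with probability at least $3/4$.

We take these majorities for every $\zeta$ and obtain at most $2^{X+J}$ candidates. We evaluate $\tilde f$ on each candidate and keep the heavy ones.

A round of Steps 2–5 has expected time $2^X\mathrm{poly}(m)$ and finds a given heavy index with probability at least $9/16$. If we abort the round at sixteen times this time bound, the probability is still at least $1/2$. So $\lceil\log_2(2\tau^{-2}/\delta)\rceil$ independent rounds, all on the same sample, find every heavy index except with probability $\delta/2$.

Finally, let $g$ be $t$-sparse. In (10), use the bound $\epsilon$ on the support of $\hat g$ and the bound $|\hat f(z)|$ elsewhere. Parseval's identity gives $dist(f,h)\le t\epsilon^2+dist(f,g)$.

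**Theorem IV.1.** *Fix $b\ge1$ and let $\mu$ be uniform on $\{0,1\}^n$. From $m=O(\epsilon^{-2b}(n+\log(1/\delta)))$ samples and in time $2^{n/\psi(b)}\mathrm{poly}(m)$, one can compute the Fourier expansion of a function $h$ with the following properties, with probability at least $1-\delta$. It has at most $16/\epsilon^2$ terms, all $2^n$ of its coefficients are within $\epsilon$ of those of $f$, and*

$$dist(f,h)\le dist(f,g)+t\epsilon^2$$

*for every $t$ and every $t$-sparse $g$.*

*In particular, if $f$ is within distance $d$ of a $t$-sparse function, then $b=2$ and $\epsilon^2=d/(3t)$ give error at most $4d/3$ from the sample size (1), in time $2^{n/2}\mathrm{poly}(m)$.*

## V. Discussion

### A. Comparative Analysis

Table I lists the resources that suffice for error $4d/3$ at constant confidence. It omits constants in the sample sizes and polynomial factors in the times. The last two rows assume $\sum_z\hat g(z)^2\le1$.

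TABLE I. RESOURCES FOR ERROR $4d/3$

| Result | Distribution | Samples | Time |
|---|---|---|---|
| Zhang et al. [27] | Uniform on the cube | $n\,t^2/d^2$ | $2^n$ |
| Theorem IV.1, $b=2$ | Uniform on the cube | $n\,t^2/d^2$ | $2^{n/2}$ |
| Theorem IV.1, fixed $b$ | Uniform on the cube | $n\,(t/d)^b$ | $2^{n/\psi(b)}$ |
| Theorem III.4, $b=3/2$ | Arbitrary | $n\,t^2/d^4$ | $2^{2n/3}$ |
| Theorem III.4, fixed $b$ | Arbitrary | $n\,(t/d^2)^{2b-1}$ | $2^{n/\psi(b)}$ |

When $t\ge1/d$, Theorem III.4 with $b=7/6$ stays within the sample size (1) and takes time $2^{6n/7}$ under every distribution. For fixed $b>1$, the saving in time is exponential whenever $t/d=2^{o(n)}$.

### B. Limitations

The results are asymptotic. We have not optimized the constants, and we report no experiments.

Theorem III.4 depends on $\|\hat g\|_1$. It does not cover sparse functions whose coefficients are very large but cancel on the valid configurations.

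Its predictor is also a program, and each evaluation costs the stated time. There is a reason to avoid searching for the best character. Replace each clause of a 3-CNF formula by seven equations, each saying that the `xor` of a nonempty subset of its three literals is $1$. An assignment satisfies four of these if it satisfies the clause, and none otherwise. Finding a $z$ that nearly maximizes $\langle f,\chi_z\rangle$ under arbitrary $\mu$ would therefore approximate Max-3SAT. Under the randomized Gap Exponential Time Hypothesis [8], this needs time $2^{\Omega(n)}$ at some constant accuracy.

## VI. Related and Future Work

If time polynomial in $2^n$ is allowed, compressed sensing gives related recovery guarantees on the uniform cube from $O(tn\log 2t)$ samples; see Nakos, Song and Wang [22] and Burstein, Iosevich and Krause [3]. We do not improve those sample bounds. Polynomial time is possible on the cube when the learner chooses its measurement points [6], [10], [18]. Heidari and Khardon [12] extend that approach to a Fourier basis adapted to a Bayesian network. Our algorithms receive only random samples.

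The closest earlier results are [14], [16] and [20]. Blum, Kalai and Wasserman [2] introduced block elimination for noisy parities, with time and sample size $2^{O(n/\log n)}$. Feldman et al. [9] extended it to adversarial noise on uniform inputs, and Kalai, Mansour and Verbin [14] to arbitrary distributions. For uniform inputs, Lyubashevsky [20] summed random subsets of the sample to obtain time $2^{O(n/\log\log n)}$ from $n^{1+c}$ samples, for any fixed $c>0$. Kopparty and Saraf [16] proved the agnostic version. Corollary III.5 attains that running time with no assumption on the distribution. Our test combines block elimination with subset sums, and adds blank items so that both the sampling and the moment bound work on every sequence of configurations.

Vadhan [23] and Kothari and Livni [17] turn tests for random labels into learners, with a polynomial loss in sample size. Sections III-D and III-E avoid that loss by combining four known ideas:

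- replacing unseen labels by random signs [5];
- defensive forecasting [25];
- deriving loss bounds from uncorrelated residuals [11];
- pairing forward and backward martingales [1].

The ingredients of Section IV come largely from cryptanalysis. They are list merging [26] with unequal blocks [21], a final Fourier transform [19], and the bit-by-bit recovery of [10]. Merging is analyzed by second moments in [7], and partial elimination followed by a Fourier transform is used to decode random codes in [4]. What we add there is an explicit trade-off, proved for every bounded $f$. Correlation search by fast matrix multiplication [15], [24] is another route below $2^n$, and it reaches about $2^{0.8n}$.

Two questions remain. Can the exponent $4b-2$ in Theorem III.4 be lowered to $2b$? Can the dependence on $\|\hat g\|_1$ be replaced by a dependence on sparsity alone? We make no claim that $\psi$ is optimal.

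## VII. Conclusion

The learning guarantee of Zhang et al. can be met from the same order of random samples with half the exponent in the running time. For sparse approximations whose squared coefficients sum to at most one, the guarantee also extends to every distribution on every set of valid configurations. In that generality, the time exponent can be made any fixed positive fraction of $n$, while the number of samples stays linear in $n$ and polynomial in $t/d$.
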